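# Metrology and 1/f noise out of equilibrium: records, prediction intervals and entropy production for Markov noise sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1/f noise has relaxation times longer than the measurement, so guarantees based on mixing do not apply to it. We assume only that the measurements are a fixed function of a hidden, time-homogeneous Markov chain with an arbitrary initial law. We prove that the expected number of records among $N$ measurements is at most $\sqrt{2N}+\sqrt{N\Sigma}$, where $\Sigma$ is the entropy produced by the chain. The coefficient of the second term is optimal. We also bound the generating function of the rank of a measurement taken at a geometrically distributed date, and a drifting random walk attains this bound in the diffusive limit. For stationary chains producing entropy at most $\sigma$ per step, the best finite upper prediction limit for the mean of the next $h\le N$ measurements has a worst-case failure probability of order $\min\{1,\sqrt{h(1/N+\sigma)}\}$. No low cut-off frequency enters these results.

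## 1. Introduction

A $1/f$ spectrum is commonly explained by a superposition of relaxation processes with widely spread time constants [2], and the slowest of them are seldom reached by experiment [3]. The measurement sequence is then shorter than the memory of the noise.

Vernotte and Lantz [1] computed the variances of the mean and of the drift coefficients in this situation. The variance of the mean depends on a low cut-off frequency that the data do not reveal. They discussed whether this frequency is tied to the age of the instrument, and proposed instead that an interval should be compatible with the neighbouring measurement sequences. They presented the resulting formula as a recommendation without a rigorous basis.

This requirement is a prediction problem: how often can new measurements leave the range set by the old ones? A source with very long relaxation times need not have reached equilibrium, and it may be driven. An answer should therefore allow for both ageing and irreversibility.

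This paper shows that, for a time-homogeneous Markov source, the entropy production controls the answer. If $R_N$ is the number of upper records among $N$ measurements and $\Sigma$ is the entropy produced in $N$ steps, then

$$\mathrm E R_N\le\sqrt{2N}+\sqrt{N\Sigma}.\tag{1}$$

No stationarity, reversibility, mixing, Gaussian law or finite moment is required. We will then bound the generating function of the rank, with Brownian motion with drift as the extremal case. For stationary sources, we will also treat means and other statistics of a sliding window. The bounds will be compared with exactly solvable examples and applied to prediction intervals and to an ageing instrument.

## 2. Problem statement

### 2.1. Measurement principle

Let $X_0,X_1,\dots$ be a time-homogeneous Markov chain on a standard Borel space, with any initial law. It describes the unobserved state of the noise source. The measurements are $d_t=d(X_t)$, where $d$ is a fixed real measurable function. The rank of a measurement is

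$$K_t=\#\{0\le j<t:\ d_j\ge d_t\}.$$

Thus $K_t=0$ means that $d_t$ is a strict record. For $t>k$, the event $K_t\le k$ means that $d_t$ exceeds the $(k+1)$-th largest earlier value. Its probability is the risk taken in using that value as a prediction limit.

### 2.2. White noise and correlated noises

For independent measurements with a common continuous law, $\mathrm P(K_t\le k)=(k+1)/(t+1)$ when $k\le t$. This fact underlies conformal prediction [4].

Extensions to dependent data add a term that depends on the mixing time [5–7]. For instance, Barber and Pananjady [7] bound the excess risk of a stationary sequence by $\min_\tau\{\tau/(t+1)+2\beta(\tau)\}$, where $\beta$ is the mixing coefficient. Such a bound says nothing when the chain does not mix within the observation time.

For random walks, exact rank and record distributions follow from the work of Sparre Andersen and Spitzer [8–11]. These formulas rely on independent increments.

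Entropy production is known to limit the precision of currents [12, 13]. Related work concerns the extremes of the entropy production itself [14], long-time arcsine laws for currents [15], and extremes over independent replicas [16]. To our knowledge, none of it bounds the ranks of an arbitrary observable by the entropy production.

### 2.3. Entropy production and flicker noise

Let a pair $(X,X')$ have density $c(x,x')$ with respect to a symmetric measure $\nu$, and put $\tilde c(x,x')=c(x',x)$. We measure its asymmetry by

$$\sigma(X,X')=\int c\ln\frac c{\tilde c}\,\mathrm d\nu,\qquad \eta(X,X')=\frac12\int\big(\sqrt c-\sqrt{\tilde c}\big)^2\mathrm d\nu .$$

The classical inequality $(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2$ gives $\eta\le\sigma/4$.

The entropy production of step $t$ is $\sigma_t=\sigma(X_t,X_{t+1})$. This is Schnakenberg's formula [17] with transition probabilities in place of rates. We put $\Sigma=\sigma_0+\dots+\sigma_{N-1}$, and write $\sigma$ for the common value of $\sigma_t$ when the chain is stationary.

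If $T$ is a random date independent of the chain, convexity gives

$$\eta(X_T,X_{T+1})\le\sum_t\mathrm P(T=t)\,\eta(X_t,X_{t+1})\le\tfrac14\mathrm E\sigma_T.\tag{2}$$

The usual flicker models fit this setting. Their state is a list of independent telegraph or Ornstein–Uhlenbeck components with logarithmically spaced rates. White noise is included by adding an independent, identically distributed coordinate. In equilibrium these models have $\sigma=0$, whatever the cut-off frequencies and however nonlinear the readout.

In equilibrium, the past and the future of a given state are independent copies of each other, which makes rank problems much simpler. Our subject is the general case, where that symmetry is lost.

### 2.4. Calculation principle

We will follow the conditional probability that the past has stayed below a threshold $v$, and move $v$ through all its values.

Call $f_v(x)$, $0\le v\le\ell$, a *monotone family* if it is jointly measurable and, for each $x$, is nondecreasing and absolutely continuous in $v$, with $f_0=0$ and $f_\ell=1$.

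For $0\le a<1$, a *weight on $(a,1)$* is a positive, integrable, continuous, piecewise $C^1$ function $W$ on that interval with $W'>0$. We extend it by zero and put

$$J(W)=\int_a^1\frac{W(s)^2}{W'(s)}\,\mathrm ds,\qquad \varphi_v(x)=W(f_v(x))\,\partial_vf_v(x).$$

**Lemma.** *For any pair $(X,X')$, any monotone family and any weight on $(a,1)$ with $J(W)<\infty$,*

$$\mathrm E\int_0^\ell\big[\max\{f_v(X'),a\}-f_v(X)\big]\varphi_v(X)\,\mathrm dv\le2\,\eta(X,X')\,J(W).\tag{3}$$

The proof is in the Appendix. The laws of $X$ and $X'$ may differ, which is why stationarity will not be needed.

For bounded $\chi$ and every $x$,

$$\int\chi(f_v(x))\varphi_v(x)\,\mathrm dv=\int\chi(s)W(s)\,\mathrm ds.$$

This identity also justifies the exchanges of integrals below.

## 3. Calculations for a Markov noise

### 3.1. A balance equation

Fix $0<u<1$ and a random date $T$ independent of the chain. Put $\gamma=1/u-1$ and $\eta=\eta(X_T,X_{T+1})$. We want to bound $\mathrm Eu^{K_T}$.

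Under finer and wider finite quantizations of $d$, the value of $K_T$ is eventually unchanged. By dominated convergence and relabelling, we may assume that $d$ takes values in $\{2,\dots,\ell\}$. For $0\le v\le\ell$, define

$$\rho_v(x)=\min\{1,(d(x)-v)_+\},\qquad w_v(x)=\frac{\min\{v,1\}}{1+\gamma\rho_v(x)},\qquad Y_t(v)=\prod_{j=0}^tw_v(X_j),$$

with $Y_{-1}=1$. Then set

$$g_v(x)=\mathrm E[Y_{T-1}(v)\mid X_T=x],\qquad f_v(x)=w_v(x)g_v(x)=\mathrm E[Y_T(v)\mid X_T=x].$$

We use a conditional law of the countably valued variable $(T,d_0,\dots,d_{T-1})$ that is defined for every $x$. Then $g_v(x)$ is a countable mixture of nondecreasing absolutely continuous functions of $v$, and $f$ is a monotone family.

Choose a weight $W$ and put

$$e_t=\mathrm E\int\big[Y_{t-1}(v)-f_v(X_t)\big]\varphi_v(X_t)\,\mathrm dv .$$

Since $Y_{-1}=1$ and $Y_t\ge0$,

$$e_0=\int(1-s)W(s)\,\mathrm ds,\qquad e_t\ge-\int sW(s)\,\mathrm ds.\tag{4}$$

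**Upper bound at date $T+1$.** By time homogeneity, the law of $X_{T+1}$ given $(T,X_0,\dots,X_T)$ depends on $X_T$ alone. We may therefore replace $Y_T(v)$ by $f_v(X_T)$, and the Lemma gives

$$\mathrm Ee_{T+1}=\mathrm E\int\big[f_v(X_T)-f_v(X_{T+1})\big]\varphi_v(X_{T+1})\,\mathrm dv\le2\eta J(W).\tag{5}$$

**Lower bound at date $T$.** Let $U$ be uniform on $[0,1]$ and independent of everything else. Put

$$\Psi(s)=\int_0^syW(y)\,\mathrm dy,\qquad V=f_{d(X_T)-U}(X_T).$$

Since $w_v(1+\gamma\rho_v)\le1$, we have $g_v-f_v\ge\gamma\rho_vf_v$. Conditioning on $X_T$ and integrating by parts in $v$ gives

$$\mathrm Ee_T\ge\gamma\,\mathrm E\int\rho_v(X_T)\,\partial_v\Psi(f_v(X_T))\,\mathrm dv=\gamma\,\mathrm E\Psi(V).\tag{6}$$

**Relation with the rank.** At $v=d(x)-1$, the factor $w_v(x')$ equals $u$ if $d(x')\ge d(x)$, and $1$ otherwise. Hence $g_{d(x)-1}(x)=\mathrm E[u^{K_T}\mid X_T=x]$. As $g_v$ is nondecreasing in $v$,

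$$V\ge\frac{\mathrm E[u^{K_T}\mid X_T]}{1+\gamma U}.$$

We have $\mathrm E(1+\gamma U)^{-2}=u$. Jensen's inequality then yields

$$\mathrm EV^2\ge u\,\big(\mathrm Eu^{K_T}\big)^2.\tag{7}$$

It remains to choose $T$ and $W$.

### 3.2. Number of records

Put $c_0=1$ and, for $k\ge1$,

$$c_k=\sqrt{2k+1}\,\Big(1+\frac1{2k}\Big)^k\le\sqrt{\mathrm e(2k+1)}.$$

**Theorem 1.** *Consider any time-homogeneous Markov chain, initial law and readout. Let $T$ be an independent uniform date in $\{0,\dots,N-1\}$, and let $\eta=\eta(X_T,X_{T+1})$. For every integer $k\ge0$,*

$$\frac1N\sum_{t=0}^{N-1}\mathrm P(K_t\le k)\le c_k\Big(\sqrt{\frac2N}+2\sqrt\eta\Big)\le c_k\,\frac{\sqrt2+\sqrt\Sigma}{\sqrt N}.\tag{8}$$

*In particular, (1) holds. If the chain is stationary, then also*

$$\mathrm P(K_N\le k)\le c_k\Big(\sqrt{\frac2{N+1}}+\sqrt\sigma\Big).\tag{9}$$

*Proof.* For this date, $\mathrm Ee_T=\mathrm Ee_{T+1}+(e_0-e_N)/N$. By (4)–(6),

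$$\gamma\,\mathrm E\Psi(V)\le2\eta J(W)+\frac1N\int W.$$

Take $a=0$ and $W(s)=(1+\delta)/(1+\delta-s)$, with $\delta>0$. Then

$$\Psi(s)\ge\frac{s^2}2,\qquad J(W)=1+\delta,\qquad\int W\le\frac{1+\delta}\delta.$$

Using (7) and $\gamma u=1-u$, we obtain

$$(1-u)\big(\mathrm Eu^{K_T}\big)^2\le\inf_{\delta>0}\,(1+\delta)\Big(4\eta+\frac2{N\delta}\Big)=\Big(2\sqrt\eta+\sqrt{\frac2N}\Big)^2.$$

Now $\mathrm P(K_T\le k)\le u^{-k}\mathrm Eu^{K_T}$. Choose $u=2k/(2k+1)$, or let $u\to0$ if $k=0$. This proves the first inequality of (8), and (2) gives the second.

For a stationary chain, $\mathrm P(K_t\le k)$ is nonincreasing in $t$. Thus (8), applied to $N+1$ measurements, implies (9). ∎

### 3.3. Generating function of the rank

With a geometric date, the weight can be chosen so that nothing is lost in the diffusive limit.

**Theorem 2.** *Consider any time-homogeneous Markov chain, initial law and readout. Let $0<u,z<1$, and let $T$ be an independent date with $\mathrm P(T=t)=(1-z)z^t$. Let $\eta$ be any finite upper bound on $\eta(X_T,X_{T+1})$, for example $\frac14\mathrm E\sigma_T$ when this is finite. Then*

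$$\mathrm Eu^{K_T}\le\frac{\kappa(z)}{\kappa(uz)},\qquad\kappa(y)=\sqrt{\eta y}+\sqrt{1-y+\eta y}.\tag{10}$$

*Proof.* By continuity we may assume $\eta>0$. Put $\lambda=1-z$ and $b=2\sqrt{z\eta}$. Here $\mathrm Ee_T=\lambda e_0+z\,\mathrm Ee_{T+1}$, so (4)–(6) give

$$\gamma\,\mathrm E\Psi(V)\le\lambda\int(1-s)W(s)\,\mathrm ds+\frac{b^2}2J(W).\tag{11}$$

Define $A>0$ and $C>b$ by

$$A(A+b)=\lambda+\gamma,\qquad C(C-b)=\lambda.$$

Explicitly, $C=\kappa(z)$ and $A+b=\kappa(uz)/\sqrt u$. Put

$$a=\frac\lambda{\lambda+\gamma},\qquad s_0=\frac{Aa+C}{A+C}=\frac C{A+b}\in(a,1).$$

We choose

$$W(s)=\begin{cases}\Big(\dfrac{s-a}{s_0-a}\Big)^{b/A},&a<s\le s_0,\\[8pt]\Big(\dfrac{1-s_0}{1-s}\Big)^{b/C},&s_0\le s<1.\end{cases}$$

This weight is integrable because $b<C$. The function $Q=bW/W'$ equals $A(s-a)$ below $s_0$ and $C(1-s)$ above it. It is continuous by the choice of $s_0$, and it satisfies

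$$QQ'+bQ=\gamma s\,\mathbf 1_{\{s<s_0\}}-\lambda(1-s).$$

Multiply by $W$ and integrate over $(a,1)$. Since $Q^2W$ vanishes at both ends,

$$\int QQ'W=-\frac12\int Q^2W'=-\frac b2\int QW.$$

Moreover $\int QW=bJ(W)$. We obtain

$$\frac{b^2}2J(W)=\gamma\Psi(s_0)-\lambda\int(1-s)W(s)\,\mathrm ds .$$

Thus (11) reads $\mathrm E\Psi(V)\le\Psi(s_0)$.

As $W\le1$ below $s_0$ and $W\ge1$ on $[s_0,1)$, we have $\Psi(s)-\Psi(s_0)\ge(s^2-s_0^2)/2$ on $[0,1]$. Hence $\mathrm EV^2\le s_0^2$. By (7),

$$\mathrm Eu^{K_T}\le\frac{s_0}{\sqrt u}=\frac{\kappa(z)}{\kappa(uz)}.\qquad∎$$

The result has a simple form in continuous time. Consider a finite-state jump process with constant rates $r_{xy}$, any initial law, and law $p(t)$ at time $t$. Its entropy production rate is

$$\dot\sigma(t)=\sum_{x\ne y}p_x(t)r_{xy}\ln\frac{p_x(t)r_{xy}}{p_y(t)r_{yx}}.$$

**Corollary.** *For such a process, let $T$ be an independent exponential time of rate $\alpha$, and assume that $\bar\sigma=\mathrm E\dot\sigma(T)$ is finite. Let $\Theta$ be the time in $[0,T]$ during which the readout was at least equal to its final value. Then, for $\beta>0$,*

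$$\mathrm E\,\mathrm e^{-\beta\Theta}\le\frac{\sqrt{\bar\sigma}+\sqrt{\bar\sigma+4\alpha}}{\sqrt{\bar\sigma}+\sqrt{\bar\sigma+4\alpha+4\beta}}.\tag{12}$$

*Proof.* Sample with step $\tau_0$. Apply (10) at the date $\lfloor T/\tau_0\rfloor$, with $z=\mathrm e^{-\alpha\tau_0}$, $u=\mathrm e^{-\beta\tau_0}$ and the exact value of $\eta$.

As $\tau_0\to0$, the rank multiplied by $\tau_0$ tends to $\Theta$ almost surely. With $\bar p=\mathrm Ep(T)$, we also have

$$\frac\eta{\tau_0}\to\sum_{x<y}\big(\sqrt{\bar p_xr_{xy}}-\sqrt{\bar p_yr_{yx}}\big)^2\le\frac{\bar\sigma}4,$$

where the inequality follows as in (2). The right side of (12) is nondecreasing in $\bar\sigma$, which completes the proof. ∎

### 3.4. Statistics computed over a window

Means, drift coefficients and extrapolation errors have the form $S_t=F(X_{t-L},\dots,X_t)$. Taking the whole window as the state is of no use here, because a sliding window generally has infinite entropy production even in equilibrium. A separate argument is needed.

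**Theorem 3.** *Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain, and let $F$ be any fixed real measurable function. Then, for integers $k,L\ge0$ and $N\ge1$,*

$$\mathrm P\big(\#\{1\le j\le N:S_{-j}\ge S_0\}\le k\big)\le54\sqrt{(2k+L+1)\Big(\frac1N+\sigma\Big)}.\tag{13}$$

*Proof.* Call the left side $p$ and put $M=2k+L+1$. The bound is trivial unless $N>54^2M$. In that case $n=\lfloor N/M\rfloor-1\ge0.999N/M$.

*Reduction to records.* Let the $U_j$ be independent and uniform on $\{0,\dots,2k\}$. Put

$$Z_j=X_{jM},\qquad\xi_j=S_{jM-U_j},\qquad p_n=\mathrm P(\xi_0>\xi_{-1},\dots,\xi_0>\xi_{-n}).$$

The window of $\xi_j$ lies in $((j-1)M,jM]$. Hence the sequence $(Z_j,\xi_j)$ is stationary, and its parts with indices $\le j$ and $>j$ are independent given $Z_j$.

By the chain rule, the relative entropy of $(X_0,\dots,X_M)$ with respect to its reversal is $M\sigma$. Keeping only the endpoints cannot increase it, so

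$$\eta':=\eta(Z_0,Z_1)\le M\sigma/4.$$

The dates of $\xi_{-1},\dots,\xi_{-n}$ are among the $N$ dates preceding that of $\xi_0$. With probability $p$, at most $k$ of these $N$ dates carry a value $\ge\xi_0$. Given the chain and $U_0$, each such date is selected with probability at most $1/(2k+1)$. Therefore $p\le2p_n$.

Quantizing the $\xi_j$ changes $p_n$ arbitrarily little, so we may assume that they take values in $\{1,\dots,\ell\}$. We then subtract independent uniform variables on $(0,1)$, which cannot decrease $p_n$.

*Use of the Lemma.* With $\lambda=1/n$ and $z=1-\lambda$, define the monotone family

$$f_v(x)=\lambda\sum_{j\ge0}z^j\,\mathrm P(\xi_0<v,\dots,\xi_{-j}<v\mid Z_0=x).$$

Conditional independence gives

$$\mathrm Ef_{\xi_1}(Z_0)=\lambda\sum_{j\ge0}z^jp_{j+1}\ge(1-\mathrm e^{-1})p_n\tag{14}$$

and

$$f_v(Z_0)=\mathrm E\big[\mathbf 1_{\{\xi_0<v\}}(\lambda+zf_v(Z_{-1}))\mid Z_0\big]\le\lambda+\mathrm E\big[\mathbf 1_{\{\xi_0<v\}}f_v(Z_{-1})\mid Z_0\big].$$

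Take $W(s)=\mathrm e^s$ on $(a,1)$, so that $W\ge1$ there and $\int W=J(W)\le\mathrm e-1$. Multiply the last inequality by $\varphi_v(Z_0)$, integrate, and apply (3) to the pair $(Z_0,Z_{-1})$. With $\varepsilon=(\mathrm e-1)(\lambda+2\eta')$, this yields

$$\mathrm E\int\Big[(a-f_v(Z_{-1}))_++\mathbf 1_{\{\xi_0\ge v\}}f_v(Z_{-1})\Big]\,\partial_v\max\{f_v(Z_0),a\}\,\mathrm dv\le\varepsilon.\tag{15}$$

*Two choices of $a$.* Fix $0<y<1$. The bracket in (15) is at least $a$ for $v\le\xi_0$. Taking $a=y/4$ gives

$$\mathrm P\big(f_{\xi_0}(Z_0)\ge y/2\big)\le16\varepsilon/y^2.$$

Next, let $H$ be the set of pairs $(x,x')$ such that $f_v(x)>y$ and $f_v(x')<y/2$ for some $v$. Take $a=3y/4$. If $(Z_0,Z_{-1})\in H$, the bracket is at least $y/4$ up to that $v$, while $\max\{f_v(Z_0),a\}$ increases by at least $y/4$. Hence

$$\mathrm P\big((Z_0,Z_{-1})\in H\big)\le16\varepsilon/y^2.$$

The law of $(Z_0,Z_1)$ is the transpose of that of $(Z_0,Z_{-1})$. The triangle inequality in $L^2$ for the square roots of their densities gives

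$$\sqrt{\mathrm P\big((Z_0,Z_1)\in H\big)}\le\frac{4\sqrt\varepsilon}y+\sqrt{2\eta'}\le\frac{5\sqrt\varepsilon}y.$$

*Conclusion.* If $f_{\xi_1}(Z_0)>y$, then either $f_{\xi_1}(Z_1)\ge y/2$ or $(Z_0,Z_1)\in H$. This event therefore has probability at most $\min\{1,41\varepsilon/y^2\}$. Integration over $y$ gives $\mathrm Ef_{\xi_1}(Z_0)\le2\sqrt{41\varepsilon}$. By (14),

$$p\le\frac{4\sqrt{41(\mathrm e-1)}}{1-\mathrm e^{-1}}\sqrt{\frac1n+\frac{M\sigma}2}\le53.2\sqrt{\frac1n+\frac{M\sigma}2},$$

which implies (13). ∎

## 4. Validation of the bounds

### 4.1. Comparison with a drifting random walk

Let $B_n$ be a walk with Gaussian steps of mean $\mu\ge0$ and variance 1. Wrap it on a circle of length $\Lambda$, start it uniformly, and read its position in $[0,\Lambda)$.

This chain is stationary. Time reversal changes $\mu$ into $-\mu$, so $\sigma\le2\mu^2$, the relative entropy between the two step laws. As $\Lambda\to\infty$, the law of $K_t$ tends to that of $\#\{1\le j\le t:B_j\le0\}$. We take this limit first.

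Let $\Phi$ be the standard normal distribution function. For the geometric date of Theorem 2, the Sparre Andersen–Spitzer identity [8, 9] states that

$$\mathrm Eu^{K_T}=\exp\Big(-\sum_{n\ge1}\frac{z^n(1-u^n)}n\,\Phi(-\mu\sqrt n)\Big).\tag{16}$$

We will also use the elementary transform

$$\int_0^\infty\mathrm e^{-\alpha t}\Phi(-\sqrt t)\,\mathrm dt=\frac{\mathrm d}{\mathrm d\alpha}\ln\big(1+\sqrt{1+2\alpha}\big).\tag{17}$$

**Ranks.** Put $z=\mathrm e^{-\alpha\mu^2}$ and $u=\mathrm e^{-\beta\mu^2}$, and let $\mu\to0$. The sum in (16) is a Riemann sum, and (17) gives

$$\mathrm Eu^{K_T}\to\frac{1+\sqrt{1+2\alpha}}{1+\sqrt{1+2\alpha+2\beta}}.$$

The bound (10) with $\eta=\mu^2/2$ has the same limit. Theorem 2 is thus asymptotically an equality for all $\alpha,\beta>0$.

**Records.** Letting $u\to0$ and $z\to1$ in (16) shows that $\mathrm P(K_t=0)$ decreases to

$$p_\infty=\sqrt{1-\mathrm e^{-\mu^2}}\,\exp\Big(-\sum_{n\ge1}\frac{\Phi(-\mu\sqrt n)-\frac12\mathrm e^{-\mu^2n}}n\Big).$$

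As $\mu\to0$, the sum tends to $\int_0^\infty[\Phi(-\sqrt t)-\frac12\mathrm e^{-t}]\,\mathrm dt/t$, which equals $-\ln\sqrt2$ by (17). We recover the known equivalent [11]

$$p_\infty\sim\sqrt{2\mu^2}.\tag{18}$$

Hence the coefficient of $\sqrt{N\Sigma}$ in (1) cannot be lowered, even at the cost of a larger coefficient of $\sqrt N$. For $\mu=0$ one has $\mathrm ER_N\sim2\sqrt{N/\pi}$ [10], so the first term of (1) is within a factor $\sqrt{\pi/2}\approx1.25$ of the best possible.

### 4.2. Comparison with arbitrary prediction methods

A method that uses the measured values, and not only their ranks, might be expected to do better. Let

$$\hat D=\frac{d_N+\dots+d_{N+h-1}}h$$

be the mean of the next $h$ measurements, and define

$$\mathcal R(N,h,\sigma)=\inf_G\ \sup\ \mathrm P\big(\hat D>G(d_0,\dots,d_{N-1})\big).$$

The infimum is over all measurable $G:\mathbb R^N\to\mathbb R$. The supremum is over all stationary chains with entropy production at most $\sigma$, and all readouts.

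**Theorem 4.** *For $1\le h\le N$,*

$$\max\Big\{\frac1\pi\arcsin\sqrt{\frac h{N+h}},\ \operatorname{erf}\frac{\sqrt{h\sigma}}2\Big\}\le\mathcal R(N,h,\sigma)\le54\sqrt{3h\Big(\frac1N+\sigma\Big)}.\tag{19}$$

*Thus $\mathcal R$ is within universal factors of $\min\{1,\sqrt{h(1/N+\sigma)}\}$. Moreover, $\mathcal R(N,1,\sigma)\sim\sqrt\sigma$ when $\sigma\to0$ and $N\sigma\to\infty$.*

*Proof.* For the upper bound, let $G$ be the largest of the $N-h+1$ observed moving averages of length $h$. If $\hat D>G$, at most $h-1$ of the $N$ moving averages preceding $\hat D$ are as large as $\hat D$. Apply Theorem 3 with $k=L=h-1$.

For the lower bound, fix $G$ and take the chain of §4.1 with $2\mu^2=\sigma$. Cut $[0,\Lambda)$ into finitely many short intervals, numbered from left to right. Assign them increasing nonnegative readouts $y_i$, chosen recursively so that $y_i/h$ exceeds every value of $G$ on $\{y_1,\dots,y_{i-1}\}^N$.

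The prediction then fails whenever $X_{N+h-1}$ lies in a higher interval than all of $X_0,\dots,X_{N-1}$. Refining the intervals and letting $\Lambda\to\infty$ gives

$$\mathcal R(N,h,\sigma)\ge\mathrm P(B_j>0\text{ for }h\le j<N+h).\tag{20}$$

Embed the walk in a Brownian motion with drift $\mu$. Without drift, the motion stays positive on $[h,N+h]$ with probability $\pi^{-1}\arcsin\sqrt{h/(N+h)}$, by Lévy's arcsine law. A positive drift increases this probability.

With drift, the motion stays positive on $[h,\infty)$ with probability

$$\mathrm E\big(1-\mathrm e^{-2\mu B_h}\big)_+=2\Phi(\mu\sqrt h)-1=\operatorname{erf}\frac{\sqrt{h\sigma}}2.$$

This proves (19).

For $h=1$, (20) and (9) give $p_\infty\le\mathcal R\le\sqrt\sigma+\sqrt{2/(N+1)}$. The last assertion follows from (18). ∎

### 4.3. Discussion

The entropy production must be that of a Markov description of the source. A slow triangular wave with a random phase is stationary and time-reversible in law, yet on average about half of its samples are records.

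Time homogeneity is also needed. On a long even cycle, start uniformly and apply alternately the two permutations that swap neighbouring sites in pairs. Every step has $\sigma_t=0$, but the motion has constant velocity.

Finally, a description involving inertia or strong driving may have a large or infinite $\sigma$. The prediction bounds are then empty.

## 5. Application to uncertainty estimation

### 5.1. Intervals for the next measurement and the next mean

Assume that the source is stationary. By (9), applied to $d$ and to $-d$, the range of $N$ measurements contains the next one with probability at least

$$1-2\sqrt{\frac2{N+1}}-2\sqrt\sigma .$$

The sequence studied in [1] has $N=2160$. For this length, the guarantee is 93.9% if $\sigma=0$ and 91.9% if $\sigma=10^{-4}$. For comparison, the exact values are 99.9% for independent measurements and 97.6% for a symmetric random walk.

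For the mean of the next $h$ measurements, take the interval between the $(k+1)$-th smallest and the $(k+1)$-th largest observed moving averages of length $h$. By Theorem 3, it fails with probability at most

$$108\sqrt{(2k+3h)(1/N+\sigma)}.$$

This constant is too large for routine use, but Theorem 4 shows that the order is correct for $k=0$. In particular, once $N$ exceeds $1/\sigma$, further measurements improve the worst-case risk by a bounded factor at most.

For $h=N$, the lower bound in (19) is at least $1/4$. No finite interval is therefore compatible at 95% with the mean of the next sequence of equal length for all equilibrium sources. A recommendation such as that of [1] needs an additional assumption, for instance a Gaussian flicker model.

### 5.2. An ageing instrument without a low cut-off frequency

Consider infinitely many independent symmetric two-state fluctuators. Their relaxation rates per sampling step are $r_j=r_0\mathrm e^{-j/m}$ for $j\ge0$, so there are $m$ of them per unit of $\ln r$ and there is no slowest one.

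The instrument is switched on in an arbitrary fixed configuration, $t_a\ge1$ steps before the first measurement. The readout is any fixed measurable function of the configuration and of an independent white noise.

At age $t\ge t_a$, a fluctuator of rate $r$ has state probabilities $(1\pm\mathrm e^{-rt})/2$. It changes state in one step with probability $(1-\mathrm e^{-r})/2$. Its asymmetry $\eta$ is therefore

$$\frac{1-\mathrm e^{-r}}2\Big(1-\sqrt{1-\mathrm e^{-2rt}}\Big)\le\frac r2\,\mathrm e^{-2rt_a}.$$

Since $1-\eta$ is multiplicative over independent components, $\eta$ is subadditive. The right side is unimodal in $\ln r$, so its sum over $j$ is at most $m$ times its integral in $\ln r$, plus its maximum. This gives $4\eta\le(m+1)/t_a$ at every step. By (2) and (8),

$$\frac{\mathrm ER_N}N\le\sqrt{\frac2N}+\sqrt{\frac{m+1}{t_a}}.$$

In this model the age of the instrument enters through the remaining dissipation. Its contribution to the bound is negligible when $t_a\gg(m+1)N$, although infinitely many fluctuators have not yet relaxed.

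### 5.3. Estimating the dissipation from the records

Inequality (1) can also be read in the other direction. Every time-homogeneous hidden Markov model of the measurements must satisfy

$$\Sigma\ge\frac{\big(\mathrm ER_N-\sqrt{2N}\big)_+^2}N.$$

This bound is unaffected by a strictly increasing distortion of the sensor, and it does not require a current to be observed.

Like the waiting-time bounds of [18], it can be positive when the observed signal is time-reversible. For example, read the chain of §4.1, with $\mu>0$, through its distance to a fixed point of the circle. Reflection about that point shows that the signal is reversible in law. Yet $\mathrm ER_N\ge Np_\infty/2$ in the limit $\Lambda\to\infty$, which exceeds $\sqrt{2N}$ for large $N$.

## 6. Conclusion

For a time-homogeneous Markov noise source with any initial law, the expected frequency of records and of high ranks is bounded in terms of the number of measurements and the entropy production alone. A drifting random walk attains the bound on the rank generating function in the diffusive limit. For stationary sources, the same method covers every statistic of a finite window and determines the order of the smallest achievable prediction risk.

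Three questions remain open: the exact worst case at a fixed $N$, a practical constant in Theorem 3, and the extension of that theorem to non-stationary sources.

## Appendix: Proof of the Lemma

For $0<s<1$, put $q_x(s)=\min\{v:f_v(x)=s\}$. This function is jointly measurable and strictly increasing in $s$, and

$$q_x(s)\le v\iff s\le f_v(x).$$

The measure $\partial_vf_v(x)\,\mathrm dv$ is the image of Lebesgue measure under $q_x$. For fixed $(x,x')$, the integral in (3) is therefore

$$I(x,x')=\int_a^1\!\!\int_a^1W(s)\Big[\mathbf 1_{\{q_{x'}(t)\le q_x(s)\}}-\mathbf 1_{\{t\le s\}}\Big]\mathrm dt\,\mathrm ds .$$

For each $s$, the equality $q_{x'}(t)=q_x(s)$ holds for at most one $t$, so ties can be ignored. Split the square along its diagonal, and exchange the names of $s$ and $t$ in the part where $t<s$. This gives

$$I(x,x')=\iint_{a<s<t<1}\Big[W(s)\mathbf 1_{\{q_{x'}(t)<q_x(s)\}}-W(t)\mathbf 1_{\{q_x(t)<q_{x'}(s)\}}\Big]\mathrm ds\,\mathrm dt .$$

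Integrate against $c\,\mathrm d\nu$, and exchange $x$ and $x'$ in the second term. The two indicators become the same, so

$$\mathrm EI(X,X')\le\int\mathrm d\nu\iint_{a<s<t<1}\big(cW(s)-\tilde cW(t)\big)_+\,\mathrm ds\,\mathrm dt.\tag{A-1}$$

The right side no longer involves the family $f$.

Now put $y=\ln W(s)$ and write $\mathrm ds=\psi(y)\,\mathrm dy$, with $\psi=0$ outside the range of $\ln W$. The function $\zeta(y)=\mathrm e^{y/2}\psi(y)$ satisfies

$$\int\zeta(y)^2\,\mathrm dy=\int_a^1\frac{W(s)^2}{W'(s)}\,\mathrm ds=J(W).$$

With $\ln W(t)=y+r$, the inner double integral of (A-1) equals

$$\int_0^\infty\big(c\,\mathrm e^{-r/2}-\tilde c\,\mathrm e^{r/2}\big)_+\Big[\int\zeta(y)\zeta(y+r)\,\mathrm dy\Big]\mathrm dr .$$

By the Cauchy–Schwarz inequality, the square bracket is at most $J(W)$. Direct integration gives

$$\int_0^\infty\big(c\,\mathrm e^{-r/2}-\tilde c\,\mathrm e^{r/2}\big)_+\mathrm dr=2\big(\sqrt c-\sqrt{\tilde c}\big)_+^2 .$$

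Finally, the symmetry of $\nu$ gives $\int(\sqrt c-\sqrt{\tilde c})_+^2\,\mathrm d\nu=\eta(X,X')$. Hence $\mathrm EI(X,X')\le2\eta(X,X')J(W)$, which is (3). ∎
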